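# Recomputed data depth ranks detect covariance changes at the minimax rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Change-point methods based on data depth ranks are designed for expansions and contractions of a data cloud, and are regarded as blind to rotations. We show that this depends on where the depth is computed. For normal data and Mahalanobis depth, ranks computed once from the whole sample can miss a rotation in every coordinate. Ranks recomputed on subintervals, as in depth-based wild binary segmentation, detect every covariance change. We find the detection boundary of this algorithm for dimensions ranging from two to a fraction of the sample size. In the highest dimensions it is minimax optimal up to its threshold, but in lower dimensions it is not. We then introduce a statistic which measures how the ranks move when the reference interval slides. The resulting algorithm is affine invariant, and its false alarm probability is controlled in finite samples for all distributions. For normal data it attains the minimax rate for detecting multiple covariance changes, without knowledge of their spacing.

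**Keywords:** Depth function, Multiple change-point, Covariance matrix, Minimax rate, High dimension

## 1 Introduction

Depth-based change-point methods replace each multivariate observation by the rank of its depth, and search the ranks for shifts in the mean. No moment assumptions are needed to control false alarms. The price seems evident: depth records how outlying a point is, but not in which direction. A rotation of the data cloud, such as a reversal in the sign of a correlation, should therefore go unnoticed.

Ramsay and Chenouri (2021) proposed two such methods for multiple change-points. Their Algorithm 1 is a wild binary segmentation, which recomputes the depth on each random interval. Their Algorithm 2, KW-PELT, computes the depth once. They find that the two perform similarly, treat the recomputation as a computational cost, and exclude sign changes from the scope of both. In this paper we ask what the recomputation buys.

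It buys all of the excluded changes. On an interval which straddles a rotation, the longer segment sets the depth contours, and so its points are deeper. The same change looks like an expansion from the left and like a contraction from the right.

To quantify this, let $N$ be the sample size, $d$ the dimension and $\rho$ the relative Frobenius size of the change. For normal data, Mahalanobis depth and change-points whose spacing is of order $N$, we obtain the following worst-case rates.

| Procedure | Size $\rho$ needed for detection |
|---|---|
| Algorithm 2 (one depth function) | no size is sufficient |
| Algorithm 1 (recomputed depth) | $(d/N)^{1/4}$, up to its threshold |
| Algorithm 3 (rank displacement, new) | $(d/N)^{1/2}$ |
| Lower bound for any procedure | $(d/N)^{1/2}$ |

For a general spacing $\Delta$, Algorithm 3 needs $\Delta\rho^2\gg d\sqrt{\log(N/\Delta)}+\log(N/\Delta)$, and this cannot be improved.

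Depth rank tests originate with Liu and Singh (1993), and Chenouri et al. (2020) adapted them to a single change-point. The change-point theory in that paper and in Ramsay and Chenouri (2021) is for fixed dimension, and it assumes that the change shifts the mean rank.

The closest precedent for using two reference distributions is in two-sample testing. Shi et al. (2023), Gnettner et al. (2024) and Shen et al. (2025) combine the two Liu–Singh statistics obtained by taking each sample as the reference. Gnettner et al. show that the first-order noise cancels in their sum under the null hypothesis. Our statistic exploits the same kind of cancellation. We control it under alternatives and uniformly in the dimension, and we calibrate it in finite samples.

The rate $(d/N)^{1/2}$ is known for moment statistics in the one-sample problem (Cai and Ma, 2013); see Li and Chen (2012) for two samples. For change-points, Wang et al. (2021) require $\Delta\|\Sigma_2-\Sigma_1\|_{\rm op}^2\gtrsim d\log N$ for sub-Gaussian data of bounded scale. They obtain a finer localization than we do, but their condition excludes every change when $d$ is proportional to $N$. Moen (2024) gives minimax testing rates in operator norm, and Luo et al. (2026) treat general moments. Ryan and Killick (2023) and Dörnemann and Dette (2024) give affine invariant tests for $d$ proportional to $N$, calibrated asymptotically under moment conditions. The high-dimensional rank method of Zhao and Feng (2026) uses marginal ranks.

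We know of no earlier power theory for depth ranks in growing dimension. Nor do we know of a published distribution-free procedure which attains the rate above. Our aggregation of local tests follows Pilliat et al. (2023), who obtained the analogous rate for means, and our intervals of significance are in the spirit of Fryzlewicz (2024).

Section 2 introduces the depth ranks and the data model. Section 3 describes the algorithms, and Section 4 states the results. Section 5 applies them to sign changes. All proofs are in Appendix A.

## 2 Preliminary material

### 2.1 Data depth functions

Let $F$ be a distribution on $\mathbb R^d$, $d\ge2$. Its Mahalanobis depth and halfspace depth are
$$\mathcal D_M(x;F)=\frac1{1+(x-\mu_F)^\top\Sigma_F^{-1}(x-\mu_F)},\qquad \mathcal D_H(x;F)=\inf_{|u|=1}F\{y:u^\top y\le u^\top x\},$$
where $\mu_F$ and $\Sigma_F$ are the mean and covariance matrix of $F$. A singular $\Sigma_F$ is handled by its pseudoinverse.

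For an interval of indices $\mathcal I$, let $F_{\mathcal I}$ be the empirical distribution of $\{X_i:i\in\mathcal I\}$. Let $\widehat R_i^{\mathcal I}$ be the rank of $\mathcal D(X_i;F_{\mathcal I})$ within $\mathcal I$, with mid-ranks for ties. For disjoint $A,B\subset\mathcal I$, put
$$\omega_{ij}^{\mathcal I}=\operatorname{sgn}\{\mathcal D(X_i;F_{\mathcal I})-\mathcal D(X_j;F_{\mathcal I})\},\qquad W_{\mathcal I}(A,B)=\frac1{|A||B|}\sum_{i\in A}\sum_{j\in B}\omega_{ij}^{\mathcal I}.$$

### 2.2 The data model and the size of a change

The observations $X_1,\dots,X_N$ are independent, and $X_i\sim F_j$ for $k_{j-1}<i\le k_j$. Here $0=k_0<k_1<\dots<k_{\ell+1}=N$. The spacing of $k_j$ is $\Delta_j=\min(k_j-k_{j-1},k_{j+1}-k_j)$. An interval *contains the change-point* $k_j$ if it contains both $k_j$ and $k_j+1$.

When $F_j$ has a positive definite covariance matrix $\Sigma_j$, define
$$H_j=(\Sigma_j+\Sigma_{j+1})^{-1/2}(\Sigma_{j+1}-\Sigma_j)(\Sigma_j+\Sigma_{j+1})^{-1/2},$$
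$$\rho_j=\|H_j\|_F,\qquad \kappa_j=|\operatorname{tr}H_j|+\rho_j^2 .$$
Both $\rho_j$ and $\kappa_j$ are affine invariant, and they vanish only if $\Sigma_j=\Sigma_{j+1}$. The trace measures net expansion. It is zero for a sign change in a bivariate correlation.

## 3 Change-point algorithms

### 3.1 Wild binary segmentation and KW-PELT

For an interval $\mathcal I$ of length $n$, the rank CUSUM statistic is
$$Z_{\mathcal I}(i)=\frac1{\sqrt n}\sum_{l\in\mathcal I,\ l\le i}\frac{\widehat R_l^{\mathcal I}-(n+1)/2}{\sqrt{(n^2-1)/12}} .$$

**Algorithm 1**, which follows Fryzlewicz (2014), draws $J$ intervals uniformly and independently of the data. On the current segment, initially $\{1,\dots,N\}$, it maximizes $|Z_{\mathcal I}(i)|$ over $i$ and over the drawn intervals inside the segment. If the maximum exceeds a threshold $T$, it records the maximizing $i$ and recurses on both sides. We discard intervals shorter than $20d$. Some such rule is needed, since the Mahalanobis depths of $d+1$ points in general position are all tied.

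**Algorithm 2** uses the ranks $\widehat R_i$ from the whole sample. It maximizes
$$\frac{12}{N(N+1)}\sum_{G}\frac1{|G|}\Big\{\sum_{i\in G}\Big(\widehat R_i-\frac{N+1}2\Big)\Big\}^2-\beta_N\hat\ell \tag{1}$$
over $\hat\ell$ and over the partitions of the sample into $\hat\ell+1$ intervals $G$.

### 3.2 The rank displacement scan

Fix a block length $m$, and let $G_p=\{(p-1)m+1,\dots,pm\}$. At position $p$, put
$$A=G_{p-1},\quad B=G_{p+1},\quad \mathcal I^-=G_{p-2}\cup\dots\cup G_{p+1},\quad \mathcal I^+=G_{p-1}\cup\dots\cup G_{p+2}.$$
We rank the observations in $A\cup B$ twice, once with each reference interval. The doubled, centred ranks are
$$a_i^\pm=\sum_{j\in A\cup B}\omega_{ij}^{\mathcal I^\pm},\qquad i\in A\cup B .$$
For a vector $a$ indexed by $A\cup B$, let $S(a)=\sum_{i\in A}a_i/|a|$, with $S(0)=0$.

The statistics $S(a^\pm)$ are Wilcoxon statistics. The new statistic is $S(a^--a^+)$. It asks whether sliding the reference interval moves the ranks in $A$ and in $B$ in opposite directions. It would be identically zero if a single depth function were used.

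**Algorithm 3** (rank displacement scan, level $\alpha$).

1. For each power of two $m$ with $5d\le m\le N/5$, set $T_m^2=\log\{3N^2/(\alpha m^2)\}$.
2. For each $p$ with $3\le p\le N/m-2$, flag the interval $G_{p-1}\cup G_p\cup G_{p+1}$ if
$$\max\{|S(a^-)|,\ |S(a^+)|,\ |S(a^--a^+)|\}>T_m .$$
3. Return a largest family of disjoint flagged intervals, and let $\hat\ell$ be its size.

With Mahalanobis depth, the cost is $O(Nd^2\log N+N\log^2N)$.

## 4 Consistency and rates of the algorithms

Limits are taken as $N\to\infty$. The dimension, the change-points and the distributions may depend on $N$.

**Assumption 1.** $F_j=\mathcal N_d(\mu,\Sigma_j)$ for all $j$, and the depth is Mahalanobis depth.

**Assumption 2.** There is a constant $h_0<1$ such that $\|H_j\|_{\rm op}\le h_0$ for all $j$.

The mean $\mu$ is unknown. Assumption 2 bounds the factor by which a variance may change. It places no condition on the matrices $\Sigma_j$ individually.

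We begin with the population problem. For independent $Y_1\sim F_1$ and $Y_2\sim F_2$, put
$$p(t)=\Pr\{\mathcal D(Y_1;F_{(t)})>\mathcal D(Y_2;F_{(t)})\},\qquad F_{(t)}=(1-t)F_1+tF_2 .$$
The mean ranks of the two segments agree when $p(t)=1/2$.

**Theorem 1.** *Suppose that Assumption 1 holds and $\Sigma_1\ne\Sigma_2$. If $\Sigma_2$ is a multiple of $\Sigma_1$, then $p$ is a constant other than $1/2$. Otherwise $p$ is strictly decreasing on $[0,1]$.*

Thus a covariance change is hidden for at most one mixing proportion. Algorithm 2 sees only one proportion, which may be the wrong one.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $\ell=1$, $k_1=N/2$ and $N\ge20d$. Suppose that $H_1$ and $-H_1$ have the same eigenvalues, counted with multiplicity. If $\beta_N/\log N\to\infty$, then Algorithm 2 satisfies $\Pr(\hat\ell=0)\to1$.*

Here $\rho_1^2$ may be of order $d$. The penalty recommended by Ramsay and Chenouri (2021), which is of order $\sqrt N$, is covered. Algorithm 1, by contrast, sees many proportions.

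**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $J\to\infty$ and $1\le T=o(\sqrt N)$.*

*(a) Fix $\delta>0$, and suppose that $\Delta_j\ge\delta N\ge20d$. If $\kappa_j\sqrt{N/d}\,/T\to\infty$, then with probability tending to one Algorithm 1 returns a point within $\delta N$ of $k_j$.*

*(b) If $\ell=1$, $J=o(T^2)$ and $\kappa_1\sqrt{N/d}\,/T\to0$, then with probability tending to one Algorithm 1 returns no change-point.*

Both $J$ and $T$ may diverge arbitrarily slowly, so the boundary is $\kappa\asymp\sqrt{d/N}$ up to the factor $T$. When the trace vanishes, this is $\rho\asymp(d/N)^{1/4}$. The ability to detect rotations does not depend on normality or on moments.

**Theorem 4.** *Let $F_i$, $i=j,j+1$, be the law of $\mu+\varrho\,\Sigma_i^{1/2}u$. Here $u$ is uniform on the unit sphere, and $\varrho$ is independent of $u$ with a positive density on $(0,\infty)$. Suppose that these two laws are fixed, $\Sigma_j\ne\Sigma_{j+1}$ and $\Delta_j\ge\delta N$. If $J\to\infty$ and $T=o(\sqrt N)$, then with probability tending to one Algorithm 1 with halfspace depth returns a point within $\delta N$ of $k_j$.*

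Theorems 3 and 4 concern detection, and make no claim about the number of points that Algorithm 1 returns. Our main result covers the number as well.

**Theorem 5.** *Fix $\alpha\in(0,1)$, and let $L_j=\log(N/\Delta_j)$.*

*(a) For every $N$, every depth function and all distributions $F_j$, with probability at least $1-\alpha$ every interval flagged by Algorithm 3 contains a change-point. On this event $\hat\ell\le\ell$.*

*(b) Suppose that Assumptions 1 and 2 hold, and that*
$$\Delta_j\ge40d,\qquad L_j=o(\Delta_j),\qquad \frac{\Delta_j\rho_j^2}{d\sqrt{L_j}+L_j}\to\infty . \tag{2}$$
*Then with probability tending to one, Algorithm 3 flags an interval which contains the change-point $k_j$ and lies in $(k_j-\Delta_j/2,\ k_j+\Delta_j/2)$.*

*(c) If in addition $\ell$ is bounded and (2) holds for every $j$, then with probability at least $1-\alpha-o(1)$ we have $\hat\ell=\ell$ and each returned interval contains exactly one change-point.*

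The last condition in (2) is necessary, even if the mean and the initial covariance matrix are known.

**Theorem 6.** *Let $\Delta$ be an integer with $d\le\Delta\le N/3$ and $L=\log(N/\Delta)=o(\Delta)$. Let $\rho_*>0$ satisfy $\Delta\rho_*^2=o(d\sqrt L+L)$. Consider testing whether all observations are $\mathcal N_d(0,I)$, against the centred normal models with $\ell=2$, $\Sigma_1=I$, $\Delta_j\ge\Delta$, $\rho_j\ge\rho_*$ and $\|H_j\|_{\rm op}\le1/3$. For every test, the sum of the type I error and the largest type II error is at least $1-o(1)$.*

Our rates are proved for normal data and Mahalanobis depth, and the constants $20$ and $40$ are not optimized. We do not know whether a robust depth attains the same rates for heavy-tailed data.

## 5 An application to sign changes

Let the variates have unit variance. Suppose that $q$ disjoint pairs have correlation $\gamma$, where $0<\gamma\le h_0$, and that all other correlations vanish. At time $N/2$, each $\gamma$ becomes $-\gamma$. Then $\operatorname{tr}H_1=0$ and $\kappa_1=\rho_1^2=2q\gamma^2$.

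For $d=2$, formula (A4) below gives $p(t)=\frac12+\frac14(1-2t)\gamma^2+o(\gamma^2)$ as $\gamma\to0$. Algorithm 2 misses the change for every $\gamma$. Algorithm 1 detects it when $\gamma\gg T^{1/2}N^{-1/4}$, and Algorithm 3 when $\gamma\gg N^{-1/2}$.

For $d=\lfloor N/80\rfloor$, Algorithm 1 detects the change when $q\gamma^2\gg T$, and Algorithm 3 when $q\gamma^2\to\infty$. With $q$ of order $d$, the latter allows any $\gamma\gg N^{-1/2}$, so the operator norm of the change may tend to zero.

## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, 19:2359–2388.

Chenouri, S., Mozaffari, A. and Rice, G. (2020). Robust multivariate change point analysis based on data depth. *Canadian Journal of Statistics*, 48:417–446.

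Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland.

Dörnemann, N. and Dette, H. (2024). Eigenvalue statistics for change-point detection in covariance matrices. arXiv:2409.15588.

Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. *Annals of Statistics*, 42:2243–2281.

Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. *Journal of the American Statistical Association*, 119:1633–1646.

Gnettner, F., Kirch, C. and Nieto-Reyes, A. (2024). Symmetrisation of a class of two-sample tests by mutually considering depth ranks including functional spaces. *Electronic Journal of Statistics*, 18:3021–3106.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

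Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Annals of Statistics*, 40:908–940.

Liu, R. Y. and Singh, K. (1993). A quality index based on data depth and multivariate rank tests. *Journal of the American Statistical Association*, 88:252–260.

Luo, X., Xu, C., Xu, H., Madrid Padilla, C. M. and Wang, D. (2026). Optimal detection of general moment changes: simultaneous mean and covariance change detection and beyond. arXiv:2609.36594.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.

Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electronic Journal of Statistics*, 17:1240–1315.

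Ramsay, K. and Chenouri, S. (2021). Robust multiple change-point detection for multivariate variability using data depth. arXiv:2011.09558.

Ryan, S. and Killick, R. (2023). Detecting changes in covariance via random matrix theory. *Technometrics*, 65:480–491.

Shen, C., Fu, Y., Chen, M. and Shi, X. (2025). Asymptotic linear dependence and ellipse statistics for multivariate two-sample homogeneity test. arXiv:2511.19381.

Shi, X., Zhang, Y. and Fu, Y. (2023). Two-sample tests based on data depth. *Entropy*, 25:238.

Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal covariance change point localization in high dimensions. *Bernoulli*, 27:554–575.

Zhao, P. and Feng, L. (2026). Nonparametric change-point detection and inference for high-dimensional distributions. arXiv:2609.14380.

## Appendix A Proofs

In Sections A.1–A.3 we consider one change under Assumptions 1 and 2, and drop its index. By affine invariance, we take $H=\operatorname{diag}(h_1,\dots,h_d)$ and take the two laws to be $\mathcal N_d(0,I-H)$ and $\mathcal N_d(0,I+H)$. Put
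$$\rho_0^2=\rho^2-(\operatorname{tr}H)^2/d .$$
Note that $\rho\le\sqrt d$, $\rho\le1+\kappa$ and $|\operatorname{tr}H|\le\sqrt d\rho$.

Constants $c,C>0$ may change from line to line and do not depend on $d$, $N$ or $H$, except through $h_0$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|_*$ for the trace norm.

We use Anderson's inequality, the Efron–Stein and Gaussian Poincaré inequalities (Boucheron et al., 2013), and two further facts.

**(G1)** A polynomial $P$ of bounded degree in a normal vector satisfies $\|P\|_p\le C_p\|P\|_1$ (Janson, 1997). In particular, $\|V^\top BV-\operatorname{tr}B\|_p\le C_p\|B\|_F$ for standard normal $V$.

**(G2)** With probability at least $1-2e^{-x^2/2}$, the singular values of an $r\times d$ standard normal matrix, $r\ge d$, lie within $\sqrt d+x$ of $\sqrt r$ (Davidson and Szarek, 2001).

### A.1 A fixed depth function

Call a pair $(M,b)$ *regular* if $M$ is symmetric, $cI\preceq M\preceq CI$ and $|b|\le C$. Let $q(x)=(x-b)^\top M(x-b)$. For independent $X\sim\mathcal N_d(0,I-H)$ and $Y\sim\mathcal N_d(0,I+H)$, define
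$$\psi(M,b)=\mathrm E\operatorname{sgn}\{q(Y)-q(X)\}.$$

Let $U=(Y-X)/\sqrt2$, $V=(Y+X)/\sqrt2$ and $v=V-\sqrt2b$. Then $q(Y)-q(X)=2U^\top Mv$. The vector $V$ is standard normal, and given $V$ we have $U\sim\mathcal N_d(HV,I-H^2)$. Let $\Psi=2\Phi-1$, which is odd, increasing and 1-Lipschitz. It follows that
$$\psi(M,b)=\mathrm E\,\Psi(\nu/\sigma),\qquad \nu=V^\top HMv,\qquad \sigma=|(I-H^2)^{1/2}Mv| . \tag{A1}$$
For a regular pair,
$$c|v|\le\sigma\le C|v|,\qquad \big\||v|^{-1}\big\|_{3/2}\le C/\sqrt d,\qquad \|\nu-\operatorname{tr}HM\|_p\le C_p\rho . \tag{A2}$$
For the second bound, Anderson's inequality reduces the problem to $b=0$, and the resulting moment of a chi variable is finite because $d\ge2$.

**Lemma 1.** *For regular pairs and $\Lambda=M'-M$,*
$$|\psi(M',b')-\psi(M,b)|\le\frac C{\sqrt d}\Big(|\operatorname{tr}H\Lambda|+\|H\Lambda\|_F+\frac{|\operatorname{tr}HM|+\rho}d\|\Lambda\|_*+\rho|b'-b|\Big).$$
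*In particular, the left side is at most $C(\|\Lambda\|_*/\sqrt d+|b'-b|)$.*

*Proof.* First change $M$ to $M'$ with $b$ fixed. Then $\sigma^2-\sigma'^2=v^\top Bv$ for a symmetric $B$ with $\|B\|_*\le C\|\Lambda\|_*$. With $u=v/|v|$,
$$|\nu'/\sigma'-\nu/\sigma|\le C|v|^{-1}\big(|\nu'-\nu|+|\nu|\,|u^\top Bu|\big).$$
By (G1), $\|\nu'-\nu\|_3\le C(|\operatorname{tr}H\Lambda|+\|H\Lambda\|_F)$ and $\|\nu\|_6\le C(|\operatorname{tr}HM|+\rho)$.

The density of $v$ relative to the standard normal law has a bounded second moment. By Cauchy–Schwarz and the moments of the uniform law on the sphere, $\|(e^\top u)^2\|_6\le C/d$ for each unit vector $e$. Hence $\|u^\top Bu\|_6\le C\|\Lambda\|_*/d$. Hölder's inequality and (A2) give the first three terms.

Next move $b$ to $b'$ along a segment. The gradient of $\nu'/\sigma'$ in $b$ has norm at most $C|HV|/|v|$. By Hölder's inequality its expectation is at most $C\rho/\sqrt d$. ∎

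For $s\in[-1,1]$, put $M_s=(I+sH)^{-1}$ and $\psi_s=\psi(M_s,0)$. Then $2p(t)-1=\psi_{2t-1}$.

**Lemma 2.** *Let $s^+-s^-\ge1/2$ and $L\ge1$.*

*(a) $|\psi_s|\le C\kappa/\sqrt d$.*

*(b) If $\kappa\le L\sqrt d$, then $\psi_{s^-}-\psi_{s^+}\ge c_L\rho_0^2/\sqrt d$.*

*(c) If $\kappa\le L$, then $\max_\pm|\psi_{s^\pm}|\ge c_L\kappa/\sqrt d$.*

*Proof of Theorem 1 and Lemma 2.* Let $\Theta_s=\nu/\sigma$ for the pair $(M_s,0)$, and let $u=V/|V|$. Since $|\nu-V^\top HV|\le C|HV|^2$ and $|\sigma-|V||\le C|HV|$,
$$\Theta_s=|V|\{u^\top Hu+O(|Hu|^2)\}.$$
By the independence of $|V|$ and $u$, and by (G1),
$$\mathrm E\Theta_s=\frac{\mathrm E|V|}d\operatorname{tr}H+O\Big(\frac{\rho^2}{\sqrt d}\Big),\qquad \|\Theta_s\|_p\le C_p\frac{\kappa+\rho}{\sqrt d}. \tag{A3}$$

Put $w=M_sV$. Then $\nu=\sum_aw_a^2h_a(1+sh_a)$ and $\sigma^2=\sum_aw_a^2(1-h_a^2)$. Their derivatives in $s$ are $-\sum_aw_a^2h_a^2$ and $-2\sum_aw_a^2h_a(1-h_a^2)/(1+sh_a)$. Therefore
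$$-\sigma^3\frac{d\Theta_s}{ds}=\sum_{a,b}w_a^2w_b^2\,\frac{h_a(1-h_b^2)(h_a-h_b)}{1+sh_b}.$$
Combining the terms $(a,b)$ and $(b,a)$ gives
$$-\frac{d\Theta_s}{ds}=\frac1{\sigma^3}\sum_{a<b}w_a^2w_b^2(h_a-h_b)^2\,\frac{1+s(h_a+h_b)+h_ah_b}{(1+sh_a)(1+sh_b)} . \tag{A4}$$
The last numerator equals
$$\tfrac{1+s}2(1+h_a)(1+h_b)+\tfrac{1-s}2(1-h_a)(1-h_b)\ge(1-h_0)^2 .$$
Thus $\Theta_s$ is almost surely strictly decreasing in $s$ unless $H$ is a multiple of $I$. If $H=hI$, then $\Theta_s=h|V|/\sqrt{1-h^2}$. This proves Theorem 1.

(b) By (A4), $-d\Theta_s/ds\ge c\Gamma$, where $\Gamma=|V|\sum_{a<b}u_a^2u_b^2(h_a-h_b)^2$. We have $\sum_{a<b}(h_a-h_b)^2=d\rho_0^2$, $\mathrm Eu_a^2u_b^2=1/\{d(d+2)\}$ and $\|u_a^2u_b^2\|_2\le C/d^2$. So $\mathrm E\Gamma$ and $\|\Gamma\|_2$ are both of exact order $\rho_0^2/\sqrt d$.

By (A3), $\|\Theta_s\|_2\le C_L$. Hence, for a large constant $K$,
$$\mathrm E(\Gamma;|\Theta_s|>K)\le\|\Gamma\|_2\|\Theta_s\|_2/K\le\mathrm E\Gamma/2 .$$
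It follows that $-d\psi_s/ds\ge c\Psi'(K)\mathrm E\Gamma/2$, which gives (b).

(a) If $\kappa\le L$, then $(\kappa+\rho)^3\le C_L(|\operatorname{tr}H|+\rho)^2\le C_Ld\rho^2$. Since $|\Psi(x)-\sqrt{2/\pi}\,x|\le|x|^3$, (A3) gives
$$\Big|\psi_s-\sqrt{2/\pi}\,\frac{\mathrm E|V|}d\operatorname{tr}H\Big|\le C_L\frac{\rho^2}{\sqrt d}. \tag{A5}$$
This proves (a) for $\kappa\le1$. For $\kappa>1$, use $|\psi_s|\le\|\Theta_s\|_1$ and $\rho\le\kappa$.

(c) Let $x=\sqrt d\max_\pm|\psi_{s^\pm}|$ and $\bar h=\operatorname{tr}H/d$. We have $\rho^2=\rho_0^2+|\bar h||\operatorname{tr}H|$. By (b) and (A5),
$$\rho_0^2\le C_Lx,\qquad |\operatorname{tr}H|\le C_L(x+|\bar h||\operatorname{tr}H|).$$
If $|\bar h|\le1/(2C_L)$, the claim follows. Otherwise it suffices to bound $x$ below by a constant, since $\kappa\le L$. If $\rho_0\ge|\bar h|/2$, the first inequality does this. If $\rho_0<|\bar h|/2$, all the $h_a$ have the same sign and $|h_a|\ge|\bar h|/2$. Then $\Theta_s$ has that sign and $|\Theta_s|\ge c_L|V|$, which again bounds $x$ below. ∎

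Call a function *tame* if it is the square root of a nonnegative polynomial of degree at most 8. A sum of boundedly many tame functions of a normal vector is dominated by a tame function with a comparable $L^2$ norm.

**Lemma 3.** *Let $k\in\{1,2\}$. Let $Y_1,\dots,Y_k$ be independent, each with law $\mathcal N_d(0,I-H)$ or $\mathcal N_d(0,I+H)$, and let $X'$ be an independent normal vector. Let $f$ and $\eta$ be tame functions of all these variables, and let $x_i$ be functions of $X'$. For a regular pair,*
$$\mathrm E\Big[f\prod_{i\le k}1\{|q(Y_i)-x_i|\le\eta\}\Big]\le C\|f\|_2\big(\|\eta\|_2/\sqrt d\big)^k .$$

*Proof.* Write $Y_i-b=t_i\,\mathrm{Cov}(Y_i)^{1/2}u_i$ with $t_i>0$ and $|u_i|=1$. Condition on $X'$ and the $u_i$. The variables $z_i=t_i-\sqrt d$ are then independent, with densities proportional to
$$(1+z/\sqrt d)^{d-1}\exp(-\sqrt d\,z-z^2/2-\lambda_iz),\qquad |\lambda_i|\le C .$$
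This expression is at least $c$ on $[0,1]$. Since $1+x\le e^x$, it is everywhere at most $C(1+z/\sqrt d)e^{-z^2/4}$. Thus $z_i$ has density at least $c$ on $[0,1]$, and $t_i^2$ has density at most $Cd^{-1/2}e^{-z_i^2/4}$.

Let $\bar f$ and $\bar\eta$ be the conditional $L^2$ norms. All norms on the polynomials of degree at most 8 in $z=(z_1,\dots,z_k)$ are equivalent. Hence $f\le C(1+|z|)^4\bar f$, and likewise for $\eta$.

Now $q(Y_i)$ is $t_i^2$ times a factor in $[c,C]$. On the shell $l\le|z|<l+1$, the event therefore confines each $t_i^2$ to an interval of length $C(l+2)^4\bar\eta$. The conditional expectation is thus at most
$$C\sum_{l\ge0}(l+2)^{12}e^{-l^2/4}\,\bar f\,(\bar\eta/\sqrt d)^k .$$
Finally, $\mathrm E\bar f\bar\eta^k\le\|f\|_2\|\eta\|_{2k}^k\le C\|f\|_2\|\eta\|_2^k$ by (G1). ∎

### A.2 The sample depth function

Let $\mathcal I$ be an interval of length $n\ge20d$ containing only the change under study. Let $R\subset\mathcal I$ have size $r\in\{n-4,n-3,n-2\}$, so that $r\ge18d$. Let $b_R$ be the mean of $X_R=(X_l)_{l\in R}$, and let $M_R$ be the inverse of its empirical covariance matrix. Put $\psi_R=\psi(M_R,b_R)$.

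Let $\Xi$ be the $r\times r$ diagonal matrix with entry $-1$ for pre-change and $+1$ for post-change observations. Put $s=\operatorname{tr}\Xi/r$.

At least $r/2\ge9d$ of these observations share one law. Their centred scatter matrix is Wishart, and it bounds the full scatter matrix from below. By (G2) and the normal tail of $b_R$, the pair $(M_R,b_R)$ is regular, with fixed constants, on an event $\mathcal G$ determined by $X_R$ with $\Pr(\mathcal G^c)\le Ce^{-cn}$. Applying (G2) to each of the two groups of observations also gives
$$\big\|(\|M_R-M_s\|_{\rm op}+|b_R|)1_{\mathcal G}\big\|_2\le C\sqrt{d/n}. \tag{A6}$$
Since all signs are bounded, $\mathcal G^c$ contributes $O(e^{-cn})$ to the expectations below.

Define $g(s)=\operatorname{tr}HM_s=\sum_ah_a/(1+sh_a)$. Each term is nonincreasing in $s$, and
$$\rho^2/4\le-g'(s)\le C\rho^2,\qquad |g(s)-\operatorname{tr}H|\le C\rho^2 . \tag{A7}$$

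**Lemma 4.** *There are random $s_a\in[-1,1]$ with $|s_a-s|\le2d/(r-d)<1/8$ such that*
$$\operatorname{tr}HM_R=\frac r{r-d}\sum_a\frac{h_a}{1+s_ah_a}+e_R,\qquad \|e_R1_{\mathcal G}\|_2\le C\rho\sqrt{d/n}.$$
*Consequently $\|(\operatorname{tr}HM_R-g(s))1_{\mathcal G}\|_2\le C(\kappa d/n+\rho\sqrt{d/n})$.*

*Proof.* The columns $x^{(a)}$ of the $r\times d$ data matrix are independent, with laws $\mathcal N_r(0,I+h_a\Xi)$. Let $P_a$ project onto the orthogonal complement of the constant vector and the other columns. It has rank $r-d$, and $(M_R)_{aa}=r/|P_ax^{(a)}|^2$.

Given $P_a$, the denominator has variance at most $8r$ and mean $(r-d)(1+s_ah_a)$, where $s_a=\operatorname{tr}(P_a\Xi)/(r-d)$. The bound on $s_a-s$ follows from $|\operatorname{tr}\{(I-P_a)\Xi\}|\le d$.

On $\mathcal G$ we have $(M_R)_{aa}\le C$. So replacing the denominator by its conditional mean changes $(M_R)_{aa}$ by at most $C/\sqrt n$ in $L^2$. Now sum over $a$, using $\sum_a|h_a|\le\sqrt d\rho$. ∎

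**Lemma 5.** *Let $K'\subset\mathcal I\setminus R$ have one or two elements. Work conditionally on $X_R$, on the event $\mathcal G$.*

*(a) There is a tame function $f$ of $X_{K'}$ with $\|f\|_2\le C\rho/n$ such that $|\psi_{R\cup K'}-\psi_R|\le f$ outside an event of probability $Ce^{-cn}$.*

*(b) $\operatorname{Var}(\psi_{R\cup K'}\mid X_R)\le C\min(1,\rho^2)/n^2+Ce^{-cn}$.*

*Proof.* Outside an event of probability $Ce^{-cn}$, we have $|X_l|\le\sqrt n$ for $l\in K'$. Let $\mathbf Y$ have columns $X_l-b_R$, $l\in K'$, and write $M=M_R$. Since $\psi$ is invariant under rescaling $M$, we have $\psi_{R\cup K'}=\psi(M',b')$, where
$$M'^{-1}=M^{-1}+\mathbf YC_0\mathbf Y^\top/r,\qquad b'=b_R+\frac{\mathbf Y\mathbf 1}{r+|K'|},\qquad C_0=I-\frac{\mathbf 1\mathbf 1^\top}{r+|K'|}.$$
This pair is regular, with larger constants.

By the Woodbury formula, $\Lambda=M'-M=-M\mathbf YB\mathbf Y^\top M$ with $\|B\|_{\rm op}\le1/r$. Hence $\|H\Lambda\|_*\le C\|HM\mathbf Y\|_F\|\mathbf Y\|_F/n$ and $\|\Lambda\|_*\le C\|\mathbf Y\|_F^2/n$. As $|\operatorname{tr}HM|\le C\sqrt d\rho$, Lemma 1 gives
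$$|\psi_{R\cup K'}-\psi_R|\le\frac Cn\Big(\frac{\|HM\mathbf Y\|_F\|\mathbf Y\|_F}{\sqrt d}+\frac{\rho\|\mathbf Y\|_F^2}d+\frac{\rho\|\mathbf Y\|_F}{\sqrt d}\Big).$$
Each term in the bracket is tame, with $L^2$ norm at most $C\rho$. This proves (a), and it proves (b) when $\rho\le1$.

The derivative of $M'$ in a unit direction of $\mathbf Y$ has trace norm at most $C\|\mathbf Y\|_F/n$, and that of $b'$ has norm at most $C/n$. By Lemma 1, the local Lipschitz constant of $\psi(M',b')$ is at most $C(1+\|\mathbf Y\|_F/\sqrt d)/n$. Project each $X_l$ onto the ball of radius $\sqrt n$ and apply the Gaussian Poincaré inequality. This gives the bound $C/n^2+Ce^{-cn}$ for all $\rho$. ∎

**Lemma 6.** *Let $K=\mathcal I\setminus R$, let $i,j\in K$, and let $D_{ij}=q(X_j)-q(X_i)$ for the pair $(M_R,b_R)$. Then $\omega^{\mathcal I}_{ij}=\operatorname{sgn}(D_{ij}+e)$, where $e=0$ if $K=\{i,j\}$, and in general*
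$$|e|\le\eta=\frac1r\sum_{l\ne l'\in K}\{1+(X_l-b_R)^\top M_R(X_{l'}-b_R)\}^2 .$$
*On $\mathcal G$, given $X_R$, the function $\eta$ is tame and $\|\eta\|_2\le Cd/n$.*

*Proof.* With $\tilde x=(1,x^\top)^\top$, put
$$Q_R(x,y)=\tilde x^\top\Big(\sum_{l\in R}\tilde X_l\tilde X_l^\top\Big)^{-1}\tilde y=\frac{1+(x-b_R)^\top M_R(y-b_R)}r .$$
The depth $\mathcal D_M(x;F_{\mathcal I})$ is a decreasing function of $Q_{\mathcal I}(x,x)$.

Let $R'=\mathcal I\setminus\{i,j\}$, and let $\mathbf Q$ be the $2\times2$ matrix of the values of $Q_{R'}$ at $X_i,X_j$. By the Woodbury formula, the corresponding matrix for $Q_{\mathcal I}$ is $I-(I+\mathbf Q)^{-1}$. The difference of its diagonal entries is $(\mathbf Q_{jj}-\mathbf Q_{ii})/\det(I+\mathbf Q)$. Hence $\omega_{ij}^{\mathcal I}=\operatorname{sgn}(\mathbf Q_{jj}-\mathbf Q_{ii})$.

The same formula gives
$$0\le Q_R(x,x)-Q_{R'}(x,x)\le\sum_{l\in R'\setminus R}Q_R(x,X_l)^2 .$$
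Multiplying by $r$ gives the bound on $e$. Each bilinear form in $\eta$ has $L^2$ norm at most $C\sqrt d$, and (G1) gives the bound on $\|\eta\|_2$. ∎

### A.3 The mean and variance of the rank statistic

Let $\mathcal I$ have $n_1$ observations before the change and $n_2$ after it, and put $s_{\mathcal I}=(n_2-n_1)/(n-2)$. Let $A$ and $B$ be subsets of these two parts, each of size at least $m\ge1$, and let $W=W_{\mathcal I}(A,B)$. Put
$$D^0_{ij}=|X_j|^2-|X_i|^2,\qquad \xi_{ij}=\omega_{ij}^{\mathcal I}-\operatorname{sgn}D_{ij}^0 .$$
Let $W^0$ be the average of $\operatorname{sgn}D_{ij}^0$ over $A\times B$.

**Proposition 1.**

*(a) $|\mathrm EW-\psi_{s_{\mathcal I}}|\le C(\kappa+\rho)/\sqrt n+C/n$.*

*(b) $\operatorname{Var}W\le C/m$.*

*(c) Suppose that $\kappa\le\sqrt d$, and let $\tau^2=d/n+(\rho^2+\rho^4)/d$. Then $\mathrm E|\xi_{ij}\xi_{ij'}|\le C\tau^2$ for all distinct $i,j,j'\in\mathcal I$, and*
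$$\operatorname{Var}(W-W^0)\le C(d/n+\rho^2)/m+C/m^2 .$$

*Proof.* (a) By Lemma 6, $\mathrm EW=\mathrm E\psi_R$, where $R=\mathcal I\setminus\{i,j\}$, $i\in A$ and $j\in B$. Apply Lemma 1 with $(M,b)=(M_s,0)$ and $(M',b')=(M_R,b_R)$. Bound the first term by Lemma 4. For the others, use (A6) together with $\|H\Lambda\|_F\le\rho\|\Lambda\|_{\rm op}$, $\|\Lambda\|_*\le d\|\Lambda\|_{\rm op}$ and $|g(s)|\le C\kappa$.

*Pairs with a common index.* For any $R$ as in Section A.2 and $i,j\in\mathcal I\setminus R$, the conditional $L^2$ norm of $D_{ij}-D_{ij}^0$ on $\mathcal G$ is at most
$$C\big(|\operatorname{tr}H(M_R-I)|+\|M_R-I\|_F+|b_R|\big).$$
If $\kappa\le\sqrt d$, then (A6), (A7) and Lemma 4 give
$$\|(D_{ij}-D^0_{ij})1_{\mathcal G}\|_2\le C(d/\sqrt n+\rho+\rho^2)\le C\sqrt d\,\tau . \tag{A8}$$
Take $R=\mathcal I\setminus\{i,j,j'\}$. By Lemma 6, $\xi_{ij}\ne0$ forces $|D_{ij}^0|\le|D_{ij}-D_{ij}^0|+\eta$, and likewise for $j'$. Given $X_R$, apply Lemma 3 with $k=2$, the form $|x|^2$, $(Y_1,Y_2)=(X_j,X_{j'})$ and $x_1=x_2=|X_i|^2$. Taking expectations and using (A8) gives $\mathrm E|\xi_{ij}\xi_{ij'}|\le C\tau^2$.

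*Disjoint pairs.* Let $(i,j)$ and $(i',j')$ be disjoint pairs in $A\times B$. Let $K'=\{i',j'\}$ and $R=\mathcal I\setminus\{i,j,i',j'\}$. Write $\xi_{ij}=\zeta+\chi$, where
$$\zeta=\omega_{ij}^{\mathcal I}-\operatorname{sgn}D_{ij},\qquad \chi=\operatorname{sgn}D_{ij}-\operatorname{sgn}D_{ij}^0 .$$
Define $\zeta'$ and $\chi'$ in the same way for $(i',j')$. Given $X_R$, the two pairs are exchangeable, and $\chi$ and $\chi'$ are independent. Hence
$$\operatorname{Cov}(\xi_{ij},\xi_{i'j'})=\operatorname{Var}\,\mathrm E(\xi_{ij}\mid X_R)+\mathrm E\operatorname{Cov}(\zeta,\zeta'\mid X_R)+2\,\mathrm E\operatorname{Cov}(\zeta,\chi'\mid X_R).$$

By Lemma 6, $\mathrm E(\omega_{ij}^{\mathcal I}\mid X_R,X_{K'})=\psi_{R\cup K'}$. The first term is therefore at most $\operatorname{Var}\psi_{R\cup K'}$. By the Efron–Stein inequality and Lemma 5(b), this is at most $C\min(1,\rho^2)/n+C/n^2$.

The second term is at most $\mathrm E\zeta\zeta'$, because the conditional means agree. If $\zeta\zeta'\ne0$, then $|D_{ij}|\le\eta$ and $|D_{i'j'}|\le\eta$. Lemma 3 with $k=2$ bounds the term by $C(d/n)^2/d=Cd/n^2$.

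In the third term, the conditional covariance equals $\operatorname{Cov}(\psi_{R\cup K'}-\psi_R,\chi'\mid X_R)$. By Cauchy–Schwarz and Lemma 5(b), the term is always at most $C/n$.

If $\kappa\le\sqrt d$, there is a second bound. Note that $\chi'\ne0$ forces $|D^0_{i'j'}|\le|D_{i'j'}-D^0_{i'j'}|$. Apply Lemma 3 with $k=1$, once with the weight $f$ of Lemma 5(a) and once with the weight $1$. By (A8), the third term is at most $C\rho\tau/n+Ce^{-cn}$.

Since $\tau\le\sqrt{d/n}+2\rho$, the covariance for disjoint pairs is at most $C(d/n+\rho^2)/n$ when $\kappa\le\sqrt d$. It is at most $C/n$ in general.

*Summation.* Among the ordered pairs of elements of $A\times B$, a proportion at most $1/m^2$ are identical, and a proportion at most $2/m$ share one index. For the latter, the covariance is at most the expectation of the product, since the means agree. This proves (c). It also proves that $\operatorname{Var}(W-W^0)\le C/m$ in general. The same count gives $\operatorname{Var}W^0\le C/m$, and (b) follows. ∎

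**Proposition 2.** *Let $W^\pm$ be two statistics as above, computed on intervals $\mathcal I^\pm$ around the same change. Suppose that $s^\pm=s_{\mathcal I^\pm}$ satisfy $s^+-s^-\ge1/2$. If $1\le T=o(\sqrt m)$ and $\kappa\sqrt{m/d}\,/T\to\infty$, then $\sqrt m\max_\pm|W^\pm|/T\to\infty$ in probability.*

*Proof.* By Proposition 1(b), it suffices to prove the claim for $\mathrm EW^\pm$. Passing to subsequences, we may assume that $\kappa$ is bounded or tends to infinity. If it is bounded, Proposition 1(a) and Lemma 2(c) give
$$\max_\pm|\mathrm EW^\pm|\ge c\kappa/\sqrt d-C/\sqrt m .$$

Suppose that $\kappa\to\infty$. Let $g^-=g(s^-+1/8)$ and $g^+=g(s^+-1/8)$. By (A7), $g^--g^+\ge\rho^2/16$ and $|g^\pm-\operatorname{tr}H|\le C\rho^2$. Hence $\max(g^-,-g^+)\ge c\kappa$. The two cases are symmetric, so assume that $g^-\ge c\kappa$.

Use (A1) for the pair $(M_R,b_R)$ of $\mathcal I^-$. By Lemma 4 and the monotonicity of the terms of $g$,
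$$\nu\ge c\kappa-Q,\qquad Q=|\nu-\operatorname{tr}HM_R|+|e_R| .$$
By (A2) and Lemma 4, $\mathrm E(Q;\mathcal G)\le C\rho$ and $\mathrm E(Q/\sigma;\mathcal G)\le C\rho/\sqrt d$. Also $\rho\le\sqrt\kappa=o(\kappa)$ and $\sigma=O_p(\sqrt d)$.

If $\kappa/\sqrt d\to\infty$, then $\nu/\sigma\to\infty$ in probability, so $\mathrm EW^-\to1$. If $\kappa/\sqrt d$ is bounded, then eventually
$$\mathrm EW^-\ge\mathrm E\{\Psi(c\kappa/\sigma);\mathcal G\}-C\rho/\sqrt d-Ce^{-cn}\ge c'\kappa/\sqrt d .$$
In both cases the claim follows. ∎

### A.4 Proofs of Theorems 2–6

Let $A$ and $B$ be the full parts of $\mathcal I$ before and after a change-point $k$. Then
$$Z_{\mathcal I}(k)=\frac{\sqrt3\,n_1n_2}{\sqrt{n(n^2-1)}}\,W_{\mathcal I}(A,B). \tag{A9}$$
Moreover, given the set of ranks in each part, their order within the part is uniformly random.

*Proof of Theorem 2.* There is a permutation matrix $O$ with $OHO^\top=-H$. The map $(X_1,\dots,X_N)\mapsto(OX_N,\dots,OX_1)$ preserves the law of the sample and changes the sign of the full-sample statistic $W$. Thus $\mathrm EW=0$, and $W=O_p(N^{-1/2})$ by Proposition 1(b).

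The centred ranks in the two halves have means $\pm NW/4$. Apply Hoeffding's (1963) inequality for sampling without replacement, together with a union bound. With probability tending to one, every interval $G$ inside one half satisfies
$$\Big|\sum_{i\in G}\Big(\widehat R_i-\frac{N+1}2\Big)\Big|\le CN\sqrt{|G|\log N}.$$
Splitting at $N/2$ extends this to all intervals. The objective (1) is then at most $C(\hat\ell+1)\log N-\beta_N\hat\ell$, which for large $N$ is negative for all $\hat\ell\ge1$. The objective equals zero for $\hat\ell=0$. ∎

*Proof of Theorem 3.* (a) Since $J\to\infty$, with probability tending to one the algorithm draws an interval $\mathcal I^-$ around $k_j$ with $n_1\in[0.9\delta N,\delta N]$ and $n_2\in[0.1\delta N,0.2\delta N]$. It also draws an interval $\mathcal I^+$ with these ranges exchanged. Both have length at least $20d$, and $s^+-s^-\ge1/2$.

Condition on the drawn intervals. By Proposition 2 and (A9), one of these two has $|Z_{\mathcal I^\pm}(k_j)|>T$ with probability tending to one. If no returned point were within $\delta N$ of $k_j$, that interval would lie inside a segment on which the recursion stopped. This is impossible.

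(b) Consider a drawn interval which contains the change-point $k$. The process $Z_{\mathcal I}$ is the linear interpolation of the values $0$, $Z_{\mathcal I}(k)$ and $0$, plus a remainder. On each part, the remainder is $n^{-1/2}$ times the partial sum $S_i$ of bounded, centred numbers in random order.

If the part has $n'$ terms, then $S_i/(n'-i)$ is a martingale and $\mathrm ES_i^2\le Ci$. Doob's inequality, applied from both ends, gives $\mathrm E\max_iS_i^2\le Cn'$.

By (A9), Proposition 1 and Lemma 2(a), we have $|\mathrm EZ_{\mathcal I}(k)|\le C\kappa\sqrt{N/d}+C$ and $\operatorname{Var}Z_{\mathcal I}(k)\le C$. An interval without a change has only the remainder. Thus for large $N$, every drawn interval satisfies $\Pr(\max_i|Z_{\mathcal I}(i)|>T)\le C/T^2$. A union bound over the $J$ intervals completes the proof. ∎

*Proof of Theorem 4.* Take $j=1$ and let $B=\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}$. The depth $\mathcal D_H(x;F_i)$ is a strictly decreasing function of $(x-\mu)^\top\Sigma_i^{-1}(x-\mu)$. Let $G$ be the distribution function of $\log(\varrho/\varrho')$, where $\varrho'$ is an independent copy of $\varrho$. It is strictly increasing, and $G(0)=1/2$. We have
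$$p(0)=\mathrm E\,G\big(\tfrac12\log u^\top Bu\big),\qquad p(1)=\mathrm E\,G\big(-\tfrac12\log u^\top B^{-1}u\big).$$
By Cauchy–Schwarz, $(u^\top Bu)(u^\top B^{-1}u)\ge1$, and the inequality is almost surely strict unless $B$ is a multiple of $I$. So either $p(0)>p(1)$, or $B=\lambda I$ with $\lambda\ne1$ and $p(0)\ne1/2$. By symmetry we may assume that $p(0)\ne1/2$.

Fix a small $t>0$. With probability tending to one, an interval $\mathcal I$ is drawn with $n_1\in[\delta N/2,\delta N]$ and $n_2\in[t\delta N/4,t\delta N/2]$. By the Glivenko–Cantelli theorem for halfspaces, with probability tending to one
$$\sup_x|\mathcal D_H(x;F_{\mathcal I})-\mathcal D_H(x;F_1)|\le2t .$$
Consider the two-sample U-statistic obtained from $W_{\mathcal I}$ by using the depth $\mathcal D_H(\cdot;F_1)$. It converges in probability to $2p(0)-1$. It differs from $W_{\mathcal I}$ by at most twice the proportion of pairs whose $F_1$-depths are within $4t$ of each other.

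This proportion converges to a limit which tends to zero with $t$, since ties have probability zero. For small $t$, (A9) therefore gives $|Z_{\mathcal I}(k_1)|\ge c\sqrt N>T$ with probability tending to one. We conclude as in Theorem 3(a). ∎

*Proof of Theorem 5.* (a) Suppose that $G_{p-1}\cup G_p\cup G_{p+1}$ contains no change-point. Let $i_l$ and $j_l$ be the $l$th indices of $A$ and $B$. Exchanging $X_{i_l}$ and $X_{j_l}$, for any set of values of $l$, preserves the law of the sample and both $F_{\mathcal I^-}$ and $F_{\mathcal I^+}$. It therefore exchanges the corresponding entries of each of the three vectors $a$.

The entries of $a$ sum to zero. Hence $S(a)$ has the law of $\sum_l\epsilon_lc_l$, where the $\epsilon_l$ are independent random signs and $c_l=(a_{i_l}-a_{j_l})/(2|a|)$. Since $\sum_lc_l^2\le1/2$, Hoeffding's inequality gives $\Pr(|S(a)|>T)\le2e^{-T^2}$. The probability of any false flag is at most
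$$\sum_m\frac Nm\,6e^{-T_m^2}=\sum_m\frac{2\alpha m}N\le\alpha .$$

(b) Let $m$ be the power of two in $(\Delta_j/8,\Delta_j/4]$, and choose $p$ with $k_j\in G_p$. The algorithm visits this $m$ and $p$. The intervals $\mathcal I^\pm$ have length $n=4m\ge20d$ and contain only this change-point, and $s^+-s^-=2m/(4m-2)>1/2$. The interval $G_{p-1}\cup G_p\cup G_{p+1}$ lies in $(k_j-\Delta_j/2,k_j+\Delta_j/2)$.

With $T=T_m$, condition (2) gives
$$T=o(\sqrt m),\qquad \frac{m\rho^2}{dT+T^2}\to\infty . \tag{A10}$$
Let $W^\pm=W_{\mathcal I^\pm}(A,B)$, so that $\sum_{i\in A}a_i^\pm=m^2W^\pm$. Passing to subsequences, we may assume that $\kappa\sqrt{m/d}\,/T$ tends to infinity or is bounded.

In the first case, $|a^\pm|^2\le8m^3$ gives $|S(a^\pm)|\ge\sqrt{m/8}\,|W^\pm|$. Proposition 2 then shows that the interval is flagged with probability tending to one.

In the second case, $\kappa\le CT\sqrt{d/m}$. Eventually $\kappa\le\sqrt d$. Also $(\operatorname{tr}H)^2/d\le CT^2/m=o(\rho^2)$, so eventually $\rho_0^2\ge\rho^2/2$. The statistic $W^0$ is the same for both intervals, and it cancels in $W^--W^+$. Lemma 2(b) and Proposition 1(a), (c) give
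$$W^--W^+\ge\frac{c\rho^2}{\sqrt d}-O_p\Big(\frac{T\sqrt d}m+\frac\rho{\sqrt m}\Big).$$
By (A10), the remainder is $o_p(\rho^2/\sqrt d)$.

Next, $a_i^--a_i^+=\sum_j(\xi_{ij}^--\xi_{ij}^+)$, where $\xi^\pm$ refers to $\mathcal I^\pm$. Proposition 1(c) gives
$$\mathrm E|a^--a^+|^2\le C(m^2+m^3\tau^2)\le Cm^3\tau^2 .$$
Therefore, by (A10),
$$\frac1{|S(a^--a^+)|}=O_p\Big(\frac{\sqrt d\,\tau}{\sqrt m\,\rho^2}\Big)=O_p\Big(\frac d{m\rho^2}+\frac1{\sqrt m\,\rho}+\frac1{\sqrt m}\Big)=o_p(1/T).$$
So the interval is again flagged with probability tending to one.

(c) The intervals found in (b) for different $j$ are disjoint. Hence $\hat\ell\ge\ell$ with probability tending to one, and (a) gives the rest. ∎

*Proof of Theorem 6.* We use the second moment method, as Cai and Ma (2013) do in the one-sample problem.

Let $\theta^2=18\rho_*^2/d$, which tends to zero. Let $\Xi_0$ be diagonal with $\lfloor d/2\rfloor$ entries $1$, as many entries $-1$, and a zero if $d$ is odd. Put $\Lambda=\theta O\Xi_0O^\top$, where $O$ is uniform on $SO(d)$.

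Choose $p$ uniformly from $\{1,\dots,P\}$, where $P=\lfloor N/\Delta\rfloor-2\ge e^L/4$. Give the observations with indices in $(p\Delta,(p+1)\Delta]$ covariance $I+\Lambda$, and give the others covariance $I$. The nonzero eigenvalues of $H_j$ have modulus $\theta/(2\pm\theta)\in[\theta/3,1/3]$. Hence $\rho_j^2\ge d\theta^2/18=\rho_*^2$, and these models belong to the alternative.

The likelihood ratio of the mixture is the average of $P$ variables which, under the null hypothesis, are independent copies of a variable $\mathcal L$ with mean one. For an independent copy $\Lambda'$ of $\Lambda$, a Gaussian integral gives
$$\mathrm E\mathcal L^2=\mathrm E\det(I-\Lambda\Lambda')^{-\Delta/2}\le\mathrm E\exp\{\Delta(\theta^2\phi+d\theta^4)/2\},\qquad \phi=\operatorname{tr}(\Xi_0O\Xi_0O^\top).$$
The inequality comes from the power series of $-\log\det(I-\Lambda\Lambda')$.

The variable $\phi$ has mean zero and is bounded by $d$. It is $2\sqrt d$-Lipschitz in $O$ for the Frobenius norm. A $\lambda$-Lipschitz function on $SO(d)$ exceeds its mean by $x$ with probability at most $\exp\{-(d-2)x^2/(24\lambda^2)\}$ (Meckes, 2019, Theorem 5.17). Hence $\mathrm Ee^{x\phi}\le e^{Cx^2}$. For $d=2$ this follows from boundedness.

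Put $y=\Delta d\theta^2=18\Delta\rho_*^2$. Since $d\le\Delta$, we obtain
$$\log\mathrm E\mathcal L^2\le C\min(y,\ y^2/d^2).$$
If $L\ge d^2$, then $y=o(L)$. Otherwise $y=o(d\sqrt L)$. In both cases $\log\mathrm E\mathcal L^2=o(L)$.

The variance of the mixture likelihood ratio is thus at most $4e^{-L}(e^{o(L)}-1)$, which tends to zero. The total variation distance between the mixture and the null law therefore tends to zero, and the theorem follows. ∎
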